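# Nyström Approximation for Sparse Kernel Regression: Optimal Recovery from a Near-Minimal Number of Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method reduces the cost of kernel learning by evaluating only a few columns of the kernel matrix. We ask how many columns are needed to recover an $s$-sparse solution of kernel regression when the matrix has restricted eigenvalue constant $\beta$ and the labels have error at most $\varepsilon$. We give an algorithm that reads $O(\beta\sqrt s\log\beta)$ columns and has $\ell_1$ error $O(\beta\sqrt s\,\varepsilon)$. The bound has no kernel approximation term and requires neither eigenvalue decay nor incoherence. Without noise, $O(\beta\sqrt{s\log\beta})$ columns give exact recovery. Over a wide range of parameters, we prove that this error is optimal and that every algorithm needs $\Omega(\beta\sqrt s)$ columns. Any method that selects its columns without using the labels needs $\Omega(\beta^2s)$, which is quadratically more.

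## Introduction

Kernel methods fit nonlinear functions through the $n\times n$ matrix of kernel values between training examples, which is too expensive to form when $n$ is large. The Nyström method (Williams and Seeger 2001) evaluates some of its columns and extrapolates the rest. Strong error bounds are known for uniform sampling (Bach 2013; Rudi, Camoriano, and Rosasco 2015), leverage score sampling (Musco and Musco 2017), and randomly pivoted Cholesky (Epperly 2026). For any bounded kernel, $\widetilde O(1/\eta)$ columns give spectral error $\eta n$ (see Bhattacharjee, Musco, and Rutkowski 2026).

Less is known about recovering a sparse solution. The closest work is that of Xu et al. (2015), who combine the Nyström method with an elastic net and bound the $\ell_1$ error under the restricted eigenvalue condition. Their bound grows with the spectral error of the approximation, so it does not vanish for noiseless labels. Results on row sampling (Rudelson and Zhou 2013) also apply, since the kernel matrix is symmetric, whereas sketches for sparse regression (Pilanci and Wainwright 2015; Mai et al. 2023) generally read the whole matrix. None of these methods uses the labels to select columns. Labels have been used to refine Nyström bases for classification (Li et al. 2016), and query lower bounds are known for other kernel problems (Cesa-Bianchi, Mansour, and Shamir 2015; Fernandez, Woodruff, and Yasuda 2019).

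In this paper, we remove the approximation terms from the recovery bound of Xu et al. and determine the number of columns needed for exact recovery up to a factor $\sqrt{\log\beta}$. Standard tools give recovery from $\widetilde O(\beta^2s)$ uniform columns. We show that no rule that ignores the labels can do substantially better, while a rule that uses them needs only $\widetilde O(\beta\sqrt s)$. The count does not depend on $n$, the noise level, or the magnitudes of the coefficients.

The algorithm builds on known ideas. These are the composite Frank–Wolfe method (Bach 2015), Maurey's random sparsification (Pisier 1981), its use inside iterative methods (Clarkson, Hazan, and Woodruff 2012; Shinde, Narayanan, and Saunderson 2021), and multi-stage relaxation, which stops penalizing large coefficients (Zhang 2010). Our contribution is a combination whose total number of columns can be bounded over all stages at once, together with the lower bounds.

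## Adaptive Nyström Approximation for Sparse Kernel Regression

Let $\mathbf K\in\mathbb R^{n\times n}$ be a positive semidefinite (PSD) kernel matrix with $\mathbf K_{ii}\le1$. The labels satisfy

$$y=\mathbf K\alpha_*+\xi,\qquad \|\xi\|_\infty\le\varepsilon, \tag{1}$$

where the support $J$ of $\alpha_*$ has size at most $s\le n$. An algorithm is given $y$ and the problem parameters, and accesses $\mathbf K$ by reading columns. For $I\subseteq[n]$, the vector $v_I$ equals $v$ on $I$ and zero elsewhere.

The Nyström approximation on a set $A$ is $\widehat{\mathbf K}=\mathbf K_{*,A}\mathbf K_{A,A}^\dagger\mathbf K_{A,*}$. Both $\widehat{\mathbf K}$ and $\Delta=\mathbf K-\widehat{\mathbf K}$ are PSD, and $\Delta$ vanishes on the rows and columns in $A$.

The proposed algorithm first reads a set $S$ of columns and then works in stages. A stage receives a threshold $\theta$ and a set $I$ of at most $s$ indices whose coefficients are not penalized. Its parameters $\lambda,R,T$ are specified in the next section.

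1. Read the columns in $I$, let $\widehat{\mathbf K}$ be the Nyström approximation on $S\cup I$, and set $z_0=0$.

2. For $t=1,\dots,T$, let $v_t$ solve
$$\begin{aligned}\min_{v}\quad&\tfrac12v^\top\widehat{\mathbf K}v+(\Delta z_{t-1}-y)^\top v+\Big(\lambda+\frac{6R}{t}\Big)\|v_{I^c}\|_1\\ \text{s.t.}\quad&\|(\widehat{\mathbf K}v-y)_S\|_\infty\le\varepsilon,\qquad\|v_{I^c}\|_1\le R.\end{aligned} \tag{2}$$
Draw $u_t=R\,\mathrm{sign}(v_{t,j})e_j$ with probability $|v_{t,j}|/R$ for each $j\notin I$, and $u_t=0$ with the remaining probability. If an index $j$ is drawn, read column $j$. Set $z_t=\frac{t-1}{t+1}z_{t-1}+\frac2{t+1}u_t$.

3. Return $\bar v=W_T^{-1}\sum_{t\le T}t\,v_t$, where $W_t=t(t+1)/2$. Also return the set $I'$ of indices with $|\bar v_j|>\theta$, keeping only the $s$ largest in magnitude if there are more.

The correction $\Delta z_{t-1}$ involves only columns already read. If (2) is infeasible, the algorithm fails.

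We start with $I_1=\emptyset$. Stage $k$ uses $I_k$ and $\theta_k=2^{1-k}\theta_1$, and returns $I_{k+1}$. If $\varepsilon>0$, we run the stages with $\theta_k\ge\theta_*$ and output the last $\bar v$ as $\widehat\alpha$. If $\varepsilon=0$, we test before each stage whether $\mathbf K\alpha=y$ has a solution supported on $I_k$, and output the first such solution.

## Main Results

We write $\|v\|_n=\|v\|_2/\sqrt n$. For a matrix, $\|\cdot\|_*$ is the spectral norm and $\|\cdot\|_1$ is the largest $\ell_1$ norm of a column. The letters $C,C_0,c$ denote positive universal constants.

Throughout, $\mathbf K$ satisfies the restricted eigenvalue condition (Bickel, Ritov, and Tsybakov 2009):

$$\|h_Q\|_2\le\beta\|\mathbf Kh\|_n\quad\text{whenever }|Q|\le s\text{ and }\|h_{Q^c}\|_1\le4\|h_Q\|_1. \tag{3}$$

We call $S$ *$(\omega,\eta)$-dominating* if

$$\|\mathbf Kh\|_n^2\le\omega^2\|(\mathbf Kh)_S\|_\infty^2+\eta\,h^\top\mathbf Kh\quad\text{for all }h. \tag{4}$$

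Given such a set, we put $L=\eta\beta^2$ and use the parameters

$$\theta_*=100\varepsilon\Big(\frac{\omega\beta}{\sqrt s}+10L\Big),\qquad\theta_1=\max\Big\{\theta_*,\frac{\beta(\|y\|_n+\varepsilon)}{\sqrt s}\Big\},$$

$$\lambda=\frac{\theta}{100L},\qquad R=10^4s\theta,\qquad T=\Big\lceil\frac{2200R}{\lambda}\Big\rceil .$$

Note that $T$ does not depend on $\theta$. The numerical constants are not optimized.

**Theorem 1** *Suppose $S$ is $(\omega,\eta)$-dominating and $\eta\beta^2\ge1$. With probability at least $0.97$, the algorithm halts after reading at most $|S|+C\eta\beta^2s$ distinct columns, and*

$$\|\widehat\alpha-\alpha_*\|_1\le C\big(\omega\beta\sqrt s+\eta\beta^2s\big)\varepsilon .$$

A uniform sample of size about $1/\eta$ is dominating for every kernel. Balancing the two column counts gives our main result.

**Theorem 2** *Let $1\le g\le\sqrt{1+\log\beta}$, $\eta=g/(\beta\sqrt s)$ and $\omega=\sqrt2$. Let $S$ consist of $\lceil10\eta^{-1}\log(160/\eta)\rceil$ independent uniform indices. With probability at least $0.9$, the algorithm reads at most $C\beta\sqrt s\,(1+\log\beta)/g$ columns, and*

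$$\|\widehat\alpha-\alpha_*\|_1\le Cg\,\beta\sqrt s\,\varepsilon .$$

*In particular, for $\varepsilon=0$ it recovers $\alpha_*$ exactly from $C\beta\sqrt{s(1+\log\beta)}$ columns.*

Next, we show that little room remains. In the lower bounds, the algorithm may be randomized and receives the diagonal of $\mathbf K$ for free. We call it *label-oblivious* if its choice of columns does not depend on $y$. The choice may depend on earlier columns, and the output may depend on all of $y$. This covers uniform sampling, greedy and randomly pivoted Cholesky, and recursive leverage score sampling (counting every column it touches), each followed by any estimator.

**Theorem 3** *Let $s\ge2$ and $C_0s\log n\le\beta^2\le n/s^2$. Suppose an algorithm reads at most $m$ columns and, on every noiseless instance with $\alpha_*\ne0$, achieves $\|\widehat\alpha-\alpha_*\|_1<\frac12\|\alpha_*\|_1$ with probability at least $2/3$. Then:*

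*(a) $m\ge c\beta\sqrt s$.*

*(b) If the algorithm is label-oblivious, $m\ge c\beta^2s$.*

*In the same range of parameters:*

*(c) For every $\varepsilon>0$, every estimator, even one that sees all of $\mathbf K$, has error $\|\widehat\alpha-\alpha_*\|_1\ge c\beta\sqrt s\,\varepsilon$ with probability at least $1/2$ on some instance.*

**Remark.** Let $\delta$ be the spectral error of the Nyström approximation. Theorem 2 of Xu et al. (2015) gives error $10\lambda'\beta^2s$ for a penalty satisfying

$$\lambda'\ge2\max\Big\{\frac{\varepsilon\|\mathbf K\|_1}{n}+\frac{\varepsilon\delta}{\sqrt n}+\frac{\delta(s+\delta)\|\alpha_*\|_2}{n},\ \frac{2\delta\|\mathbf K\|_*\|\alpha_*\|_\infty}{n}\Big\}.$$

We quote it in the form its proof requires: $\beta$ is valid for every support, $\varepsilon$ bounds the absolute residual, and $\beta^2$ replaces the printed $\beta$. By (3), $n/\beta^2\le\|\mathbf Ke_1\|_2^2\le\|\mathbf K\|_*$. Their bound is therefore at least $40\delta\|\alpha_*\|_1$, and improves on the zero estimator only if $\delta<1/40$. Our bounds do not involve $\delta$.

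Their first term is also matched up to a constant. If $\|\mathbf K\|_1/n\ge1/(\beta\sqrt s)$, this follows from Theorem 2 with $g=1$. Otherwise it follows from Theorem 1, with $O(\beta\sqrt s)$ columns, because the empty set is $(0,\|\mathbf K\|_1/n)$-dominating.

We do not use their Theorem 3, which claims $\delta=O(\lambda_{k+1}(\mathbf K)\sqrt{n/m}\log n)$ for incoherent eigenvectors. It fails at $k=1$ for $\mathbf K=\frac12(\mathbf I+\mathbf 1\mathbf 1^\top)$, which has a Hadamard eigenbasis when $n$ is a power of two, yet has $\delta=(n+1)/(2m+2)$ for any $m<n$ columns.

## Analysis

We prove the three theorems in order.

### Proof of Theorem 1

Fix a stage with $\theta\ge\theta_*$ and $\theta>0$, and condition on everything before it. Let $r=\|(\alpha_*)_{I^c}\|_1$ and assume $r\le R$. Then $\alpha_*$ is feasible in (2). A minimizer exists because $v_{I^c}$ is bounded and $\widehat{\mathbf K}_{I,I}=\mathbf K_{I,I}$ is positive definite by (3). Define

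$$h=\bar v-\alpha_*,\qquad\ell_t=\|(v_t)_{I^c}\|_1,\qquad\Lambda=\sum_{t\le T}\mathbb E\,\ell_t,$$

$$X=\tfrac14h^\top\mathbf Kh-\varepsilon\|h\|_1+\lambda\big(\|\bar v_{I^c}\|_1-r\big).$$

The expected number of indices drawn in step 2 is $\Lambda/R$. The first lemma controls this number and the error together.

**Lemma 1** *We have $W_T\,\mathbb EX+R\Lambda\le11RTr$.*

*Proof.* In this proof, $\langle a,b\rangle=a^\top\Delta b$ and $\|a\|^2=\langle a,a\rangle$. Since $\Delta$ vanishes on $I$ and has diagonal at most one, $\|a\|\le\|a_{I^c}\|_1$. Put $h_t=v_t-\alpha_*$, $g_t=u_t-\alpha_*$ and $d_t=z_t-\alpha_*$. Conditionally on the first $t-1$ draws,

$$\mathbb E\,\Delta g_t=\Delta h_t,\qquad\mathbb E\|u_t\|^2\le R\ell_t,\qquad\mathbb E\|g_t\|^2\le2R(\ell_t+r). \tag{5}$$

Expanding $d_t=d_{t-1}+\frac t{W_t}(g_t-d_{t-1})$ gives

$$W_t\|d_t\|^2=(W_{t-1}-t)\|d_{t-1}\|^2+2t\langle d_{t-1},g_t\rangle+\frac{2t}{t+1}\|g_t-d_{t-1}\|^2 .$$

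For $t\ge2$, the inequality $\|g-d\|^2\le\frac{t+1}2\|d\|^2+\frac{t+1}{t-1}\|g\|^2$ yields

$$W_t\|d_t\|^2\le W_{t-1}\|d_{t-1}\|^2+2t\langle d_{t-1},g_t\rangle+4\|g_t\|^2 .$$

For $t=1$ we have $d_1=g_1$, and the same bound holds after adding $\|d_0\|^2\le Rr$ to the right side. Let $Z=\sum_tt\,\mathbb E\langle d_{t-1},h_t\rangle$. Summing over $t$ and using (5),

$$W_T\,\mathbb E\|d_T\|^2\le2Z+8R\Lambda+9RTr .$$

Outside $I$, the vector $d_T-h=W_T^{-1}\sum_tt(u_t-v_t)$ is a sum of martingale differences. Hence

$$W_T\,\mathbb E\|d_T-h\|^2\le W_T^{-1}\sum_tt^2R\,\mathbb E\ell_t\le2R\Lambda .$$

Since $\|h\|^2\le2\|d_T\|^2+2\|d_T-h\|^2$, we obtain

$$\tfrac14W_T\,\mathbb E\,h^\top\Delta h\le Z+5R\Lambda+5RTr. \tag{6}$$

Now let $G(a)=\frac12a^\top\widehat{\mathbf K}a-\xi^\top a$. Substituting (1) in (2) and comparing $v_t$ with $\alpha_*$ gives

$$G(h_t)+\langle d_{t-1},h_t\rangle+(\lambda+6R/t)(\ell_t-r)\le0 .$$

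We multiply by $t$, sum, and use convexity to get

$$W_T\,\mathbb E\big[G(h)+\lambda(\|\bar v_{I^c}\|_1-r)\big]+Z+6R\Lambda\le6RTr. \tag{7}$$

Adding (6) and (7), with $G(h)\ge\frac14h^\top\widehat{\mathbf K}h-\varepsilon\|h\|_1$, proves the lemma. ∎

The next lemma converts $X$ into information about the coefficients. Define

$$\mu=\sum_{j:\,|\alpha_{*,j}|\le2\theta}|\alpha_{*,j}|,\qquad\nu=\mu+\frac{s\theta_*^2}{\theta},\qquad Y=\frac X\lambda+\frac r{50}+\nu,$$

and let $r'=\|(\alpha_*)_{(I')^c}\|_1$.

**Lemma 2** *For every outcome of the stage, $Y\ge0$ and*

$$\|h\|_1\le5Y+5s\theta,\qquad|I'\setminus J|\le Y/\theta,\qquad r'\le\nu+2Y .$$

*Proof.* Let $Q$ index the $s$ entries of $h$ of largest magnitude, and let $\psi$ be the sum of $|h_i|$ over $i\in Q$ with $|h_i|>\theta$. We first prove $\psi\le Y$ and the bound on $\|h\|_1$.

Suppose $\|h_Q\|_1<\frac15\|h\|_1$. Since $|I|,|J|\le s$,

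$$\|\bar v_{I^c}\|_1-r\ge\|h_{(I\cup J)^c}\|_1-\|h_J\|_1\ge\tfrac25\|h\|_1 .$$

Also $\lambda\ge10\varepsilon$, because $\theta\ge\theta_*$. Thus $Y\ge0.3\|h\|_1$, which gives both claims.

Otherwise (3) applies to $h$ and $Q$. Put $a=\|h_Q\|_2$. The constraint in (2) gives $\|(\mathbf Kh)_S\|_\infty\le2\varepsilon$, so (3) and (4) yield $a^2\le4\omega^2\beta^2\varepsilon^2+L\,h^\top\mathbf Kh$. Together with $\|h\|_1\le5\sqrt s\,a$, this gives

$$\frac{h^\top\mathbf Kh}{4\lambda}\ge\frac{25a^2-100\omega^2\beta^2\varepsilon^2}{\theta},\qquad\frac{\varepsilon\|h\|_1}{\lambda}\le\frac{500L\varepsilon\sqrt s\,a}{\theta}\le\frac{10a^2+6250L^2s\varepsilon^2}{\theta}.$$

The set $J_1=\{j\notin I:|\alpha_{*,j}|>2\theta\}$ has at most $\min\{s,r/(2\theta)\}$ elements. Therefore

$$r-\|\bar v_{I^c}\|_1\le\mu+\|h_{J_1}\|_1\le\mu+a\sqrt{\frac r{2\theta}}\le\mu+\frac{10a^2}{\theta}+\frac r{80}.$$

Since $(100\omega^2\beta^2+6250L^2s)\varepsilon^2\le s\theta_*^2$, these three bounds give $Y\ge5a^2/\theta\ge\psi$. Moreover, $\|h\|_1\le5\|h_Q\|_1\le5\psi+5s\theta$.

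It remains to consider $I'$. Each $i\in I'\setminus J$ has $|h_i|>\theta$, and there are at most $s$ such indices. Hence $\theta|I'\setminus J|\le\psi$.

Finally, take $j\in J\setminus I'$ with $|\alpha_{*,j}|>2\theta$. If $|h_j|\ge|\alpha_{*,j}|/2$, set $\pi(j)=j$. If not, then $|\bar v_j|>|\alpha_{*,j}|/2>\theta$, so $j$ was removed by the size limit and $|I'|=s$. In that case $|I'\setminus J|\ge|J\setminus I'|$, so we can assign distinct indices $\pi(j)\in I'\setminus J$, and they satisfy $|h_{\pi(j)}|=|\bar v_{\pi(j)}|\ge|\bar v_j|$. The map $\pi$ is injective, and always $|h_{\pi(j)}|\ge|\alpha_{*,j}|/2>\theta$. Hence $r'\le\mu+2\psi$. ∎

Lemma 1 gives $\mathbb EX/\lambda\le22Rr/(T\lambda)\le r/100$. By Lemma 2,

$$\mathbb EY\le0.03r+\nu,\qquad\mathbb Er'\le0.06r+3\nu. \tag{8}$$

Since $Y\ge0$, we have $-X\le\lambda(r/50+\nu)$. Inserting this in Lemma 1 and using $W_T\lambda\le T^2\lambda\le2201RT$ gives

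$$\frac\Lambda R\le\frac{T(56r+2201\nu)}{10^4s\theta}. \tag{9}$$

We now sum over stages, marked by a subscript $k$. We may assume $\theta_1>0$, since otherwise $\alpha_*=0$ and the first test returns it. The key observation is that each coefficient contributes a geometric series to $\sum_k\mu_k/\theta_k$, namely

$$\sum_{k:\,\theta_k\ge|\alpha_{*,j}|/2}\frac{|\alpha_{*,j}|}{\theta_k}\le4 .$$

Thus, however many stages there are,

$$\sum_{k:\,\theta_k\ge\theta_*}\frac{\nu_k}{\theta_k}\le4s+\frac43s\le6s. \tag{10}$$

Call stage $k$ *good* if it is executed and $r_i\le R_i$ for all $i\le k$. Its indicator $\chi_k$ is determined before the stage starts. By (3), $r_1=\|\alpha_*\|_1\le\beta\sqrt s\,(\|y\|_n+\varepsilon)\le s\theta_1$. With $a_k=\mathbb E[\chi_kr_k]/\theta_k$, inequality (8) gives

$$a_{k+1}\le\frac{\mathbb E[\chi_kr_{k+1}]}{\theta_{k+1}}\le0.12a_k+\frac{6\nu_k}{\theta_k}.$$

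Summing over finitely many stages and using (10) shows $\sum_ka_k\le37s/0.88\le43s$. Consequently,

$$\sum_k\frac{\mathbb E[\chi_kr_{k+1}]}{\theta_{k+1}}\le42s,\qquad\sum_k\frac{\mathbb E[\chi_kY_k]}{\theta_k}\le8s. \tag{11}$$

If stage $k+1$ is the first executed stage that is not good, then $\chi_kr_{k+1}/\theta_{k+1}>10^4s$. By (11) and Markov's inequality, all executed stages are good with probability at least $0.99$.

By (9), the good stages draw at most $T(56\cdot43+2201\cdot6)/10^4\le2T$ indices in expectation. By Lemma 2 and (11), their sets $I_{k+1}\setminus J$ have expected total size at most $8s$. All other columns read lie in $S\cup J$. Apart from a further event of probability $0.01$, the number of columns is therefore at most

$$|S|+s+100(2T+8s)\le|S|+CLs .$$

If $\varepsilon>0$, the last stage has $\theta_k<2\theta_*$. By (11), $\chi_kY_k\le800s\theta_k$ with probability at least $0.99$. Lemma 2 then gives $\|\widehat\alpha-\alpha_*\|_1\le Cs\theta_*$, which is the stated bound.

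If $\varepsilon=0$ and all executed stages are good, the algorithm halts. Otherwise $r_k\le R_k\to0$ would force $J\subseteq I_k$ for some $k$, and the test would succeed. The output differs from $\alpha_*$ by a $2s$-sparse null vector of $\mathbf K$. Applying (3) to its $s$ largest entries shows that this vector is zero. ∎

### Proof of Theorem 2

We use the following concentration inequality.

**Theorem 4** *(Theorem 7.7.1 from (Tropp 2015)) Let $\mathbf X_k$ be independent centered symmetric matrices with $\mathbf X_k\preceq\mathbf I$ and $\sum_k\mathbb E\mathbf X_k^2\preceq\mathbf V$. Put $v=\|\mathbf V\|_*$. For $t\ge\sqrt v+1/3$,*

$$\Pr\Big(\lambda_{\max}\Big(\sum_k\mathbf X_k\Big)\ge t\Big)\le\frac{4\,\mathrm{tr}\mathbf V}{v}\exp\Big(-\frac{t^2/2}{v+t/3}\Big).$$

The next lemma is a standard consequence (cf. Bach 2013; Rudi, Camoriano, and Rosasco 2015).

**Lemma 3** *Let $0<\eta\le1$. A set of $m\ge10\eta^{-1}\log(160/\eta)$ independent uniform indices is $(\sqrt2,\eta)$-dominating with probability at least $0.95$.*

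*Proof.* Write $\mathbf K=\Phi^\top\Phi$, where the columns $\phi_i$ of $\Phi$ have norm at most one. Let $\Sigma$ and $\widehat\Sigma$ be the averages of $\phi_i\phi_i^\top$ over $[n]$ and over the sample $i_1,\dots,i_m$. It suffices to show $\Sigma\preceq2\widehat\Sigma+\eta\mathbf I$, since evaluating at $\Phi h$ gives (4). This is trivial if $\|\Sigma\|_*\le\eta$.

Otherwise, let $w_i=(\Sigma+\eta\mathbf I)^{-1/2}\phi_i$ and $\mathbf A=\frac1n\sum_iw_iw_i^\top$. Then $\|w_i\|_2^2\le1/\eta$, $\mathrm{tr}\,\mathbf A\le1/\eta$ and $\frac12\le\|\mathbf A\|_*\le1$. Apply Theorem 4 with $\mathbf X_k=\mathbf A-w_{i_k}w_{i_k}^\top$, $\mathbf V=m\mathbf A/\eta$ and $t=m/2$, which is admissible since $m\ge9/\eta$. Except with probability $8\eta^{-1}e^{-m\eta/10}\le0.05$, we get $\Sigma-\widehat\Sigma\preceq\frac12(\Sigma+\eta\mathbf I)$, as required. ∎

We also have $\beta\ge\sqrt s$. Indeed, for $|Q|=s$, condition (3) makes all $s$ singular values of $\mathbf K_{*,Q}$ at least $\sqrt n/\beta$, while their sum is at most $\|\Phi\|_F\|\Phi_{*,Q}\|_F\le\sqrt{ns}$.

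Hence $\eta=g/(\beta\sqrt s)$ lies in $[\beta^{-2},1]$. Both $|S|$ and $\eta\beta^2s=g\beta\sqrt s$ are at most $C\beta\sqrt s\,(1+\log\beta)/g$. Lemma 3 and Theorem 1 complete the proof. ∎

**Remark.** Lemma 3 also shows that Theorem 3(b) is tight up to a logarithm. Take $\eta=1/(8\beta^2s)$ and minimize $\|v\|_1$ subject to $\|(\mathbf Kv-y)_S\|_\infty\le\varepsilon$. The error $h$ satisfies $\|h\|_1\le2\|h_J\|_1$, so $\|h\|_1^2\le4\beta^2s(8\varepsilon^2+\eta\|h\|_1^2)$. This gives $\|h\|_1\le8\beta\sqrt s\,\varepsilon$.

### Proof of Theorem 3

All three bounds use one construction. Put $c_0=10^{-8}$ and $s'=\lfloor s/2\rfloor\ge s/3$. Let $q\le p\le c_0\beta^2s$, so that $n\ge100ps$. Partition $[n]$ into $q$ *core cells* of size $s'$ and $p$ *probe cells* of size at least $n/(2p)$.

Given $\mathbf B=[b_1,\dots,b_q]\in\mathbb R^{p\times q}$, let $\mathbf F\in\mathbb R^{p\times n}$ have column $b_k$ throughout the $k$th core cell and column $e_l/100$ throughout the $l$th probe cell.

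**Lemma 4** *There is a PSD matrix $\mathbf H$, independent of $\mathbf B$, that annihilates all vectors constant on each cell and has the following property. Suppose $\|b_k\|_2^2\le2$ for all $k$, and $\mathbf B$ has a left inverse $\mathbf M$ whose columns have Euclidean norm at most $2$ and which satisfies $p\|\mathbf M\|_*^2\le c_0\beta^2s$. Then $\mathbf K=\frac14\mathbf F^\top\mathbf F+\mathbf H$ has diagonal at most one and satisfies (3).*

*Proof.* Let $\Pi$ be the orthogonal projection that averages within cells, and let $\mathbf P=\mathbf I-\Pi$. The rank of $\mathbf P$ is at least $0.99n$. Put $d=\lceil3600^2s\log n\rceil$. For large $C_0$, the number $n$ is large and $d\le n/16$. A $d\times n$ standard Gaussian matrix $\Gamma$ has the following properties.

- $\|\Gamma\mathbf Pe_i\|_2\le2\sqrt d$ for all $i$, except with probability $ne^{-d/2}$, by Gaussian concentration.
- $\|\mathbf P\Gamma^\top w\|_n\ge\frac12\|w\|_2$ for all $w$, except with probability $e^{-n/50}$. This holds because an $n'\times d$ standard Gaussian matrix has least singular value at least $\sqrt{n'}-\sqrt d-t$, except with probability $e^{-t^2/2}$ (Davidson and Szarek 2001).
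- $\|\Gamma w\|_2/\sqrt d\ge\frac14\|w\|_2-9\sqrt{\log n/d}\,\|w\|_1$ for all $w$, except with probability $Ce^{-cd}$ (Raskutti, Wainwright, and Yu 2010, Theorem 1).

Fix $\Gamma$ with all three properties and set $\mathbf H=\mathbf P\Gamma^\top\Gamma\mathbf P/(8d)$. Then $\mathbf K_{ii}\le\frac12+\frac12$.

For any $h$, the vectors $\mathbf F^\top\mathbf Fh$ and $\mathbf Hh$ lie in the ranges of $\Pi$ and $\mathbf P$, so they are orthogonal. The probe cells and the second property therefore give

$$\|\mathbf Fh\|_2\le400\sqrt{2p}\,\|\mathbf Kh\|_n,\qquad\|\Gamma\mathbf Ph\|_2\le16d\,\|\mathbf Kh\|_n .$$

By the third property and $\|\mathbf Ph\|_1\le2\|h\|_1$,

$$\|\mathbf Ph\|_2\le64\sqrt d\,\|\mathbf Kh\|_n+\frac{\|h\|_1}{50\sqrt s}. \tag{12}$$

Let $\gamma\in\mathbb R^q$ and $\gamma'\in\mathbb R^p$ collect the sums of $h$ over the core and probe cells. Then $\gamma=\mathbf M\mathbf Fh-\mathbf M\gamma'/100$. The core part of $\Pi h$ thus has norm

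$$\frac{\|\gamma\|_2}{\sqrt{s'}}\le1000\|\mathbf M\|_*\sqrt{\frac ps}\,\|\mathbf Kh\|_n+\frac{\sqrt3\,\|h\|_1}{50\sqrt s}. \tag{13}$$

Each probe entry of $\Pi h$ has magnitude at most $2p\|h\|_1/n\le\|h\|_1/(50s)$. Combining this with (12) and (13), for $|Q|\le s$ we have

$$\|h_Q\|_2\le\big(64\sqrt d+0.1\beta\big)\|\mathbf Kh\|_n+\frac{\|h\|_1}{10\sqrt s}.$$

If $\|h_{Q^c}\|_1\le4\|h_Q\|_1$, the last term is at most $\frac12\|h_Q\|_2$. Since $128\sqrt d+0.2\beta\le\beta$ for large $C_0$, condition (3) follows. ∎

*Part (a).* Take $q=2N$ and $p=2N+1$, with $N$ maximal subject to $4p^2\le c_0\beta^2s$. For large $C_0$, we have $N\ge4$ and $N\ge c\beta\sqrt s$. Write the basis of $\mathbb R^p$ as $e_0,\dots,e_{2N}$. The reference matrix $\mathbf K^{(0)}$ uses the pairs of core vectors

$$e_0+e_{2l-1},\qquad e_0+e_{2l}\qquad(l=1,\dots,N).$$

The matrix $\mathbf K^{(l)}$ replaces the second vector of pair $l$ by $e_0-e_{2l-1}$.

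For $l\ge1$, the coefficients $\gamma$ can be read off from $f=\mathbf B\gamma$. Each pair $k\ne l$ has coefficients $f_{2k-1}$ and $f_{2k}$, and pair $l$ has coefficients

$$\frac12\Big(f_0-\sum_{k\ne l}(f_{2k-1}+f_{2k})\pm f_{2l-1}\Big).$$

This left inverse has columns of norm at most $2$, so $\|\mathbf M\|_*^2\le4p$ and Lemma 4 applies.

Let $\alpha^{(l)}$ be the uniform probability vector on the two core cells of pair $l$. It is $s$-sparse, with $\mathbf F\alpha^{(l)}=e_0$ and $\mathbf H\alpha^{(l)}=0$. The labels $y=\mathbf K^{(l)}\alpha^{(l)}=\frac14\mathbf F^\top e_0$ are the same for every $l$.

Let *unit $l$* consist of these two core cells and the probe cells of $e_{2l-1}$ and $e_{2l}$. The matrices $\mathbf K^{(l)}$ and $\mathbf K^{(0)}$ agree on the diagonal and on every column outside unit $l$.

Fix the random bits of the algorithm and simulate it on $(\mathbf K^{(0)},y)$ for at most $m$ queries. It touches at most $m$ units. For every untouched $l$, its run on $\mathbf K^{(l)}$ is identical. The vectors $\alpha^{(l)}$ are at mutual $\ell_1$ distance $2$, so the common output succeeds for at most one such $l$. For uniform $l$, the success probability is at most $(m+1)/N$, which forces $m>N/4$.

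*Part (b).* Take $p=q=3N$ with $N=\lfloor c_0\beta^2s/12\rfloor$. Unit $l$ now has its own three basis vectors $e,e',e''$, their probe cells, and three core cells. The first core cell carries $e+e'$. The other two carry $e-e'$ and $e+e''$, in an order determined by a bit $\sigma_l$. The inverse of $\mathbf B$ is block diagonal with blocks of Frobenius norm $\sqrt{5/2}$, so Lemma 4 applies.

Choose $l$ and all the bits independently and uniformly. Let $\alpha_*$ be the uniform probability vector on the two cells of unit $l$ that carry $e\pm e'$. The labels $y=\frac14\mathbf F^\top e$ and the diagonal do not depend on the bits, and the columns outside unit $l$ do not depend on $\sigma_l$.

A label-oblivious algorithm selects columns independently of $l$, so it touches unit $l$ with probability at most $m/N$. When it does not, flipping $\sigma_l$ leaves its output unchanged and moves $\alpha_*$ by $1$ in $\ell_1$. It then succeeds for at most one value of $\sigma_l$. The success probability is at most $\frac12+\frac m{2N}$, which forces $m\ge N/3$.

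*Part (c).* Take $q=1$, $p=\lfloor\sqrt{c_0}\,\beta\sqrt s\rfloor$, $b_1=\mathbf 1/p$ and $\mathbf M=\mathbf 1^\top$. Lemma 4 applies. Let $\alpha$ equal $4p\varepsilon/s'$ on the core cell and zero elsewhere. Then $\mathbf K\alpha=\varepsilon\mathbf F^\top\mathbf 1$ has all entries in $[0,\varepsilon]$, so $y=0$ satisfies (1) for both $\alpha_*=\alpha$ and $\alpha_*=-\alpha$. These vectors are at $\ell_1$ distance $8p\varepsilon$. For one of them, the error is at least $4p\varepsilon$ with probability at least $1/2$. ∎

## Conclusion

Under the restricted eigenvalue condition alone, sparse kernel regression can be solved to $\ell_1$ error $O(\beta\sqrt s\,\varepsilon)$ from $\widetilde O(\beta\sqrt s)$ columns. In the range of Theorem 3, this error is optimal, the column count is optimal up to logarithmic factors, and label-oblivious selection needs quadratically more columns.

A factor $\sqrt{\log\beta}$ remains between our upper and lower bounds for exact recovery. The guarantees count kernel columns rather than arithmetic operations, and we have not tested the algorithm empirically. Faster implementations and sharper rates for independent random noise are left for future work.
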